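\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\!\left(#1\right)}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf A short proof of the regret bound for satisficing\\
in Gaussian multi-armed bandit problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A satisficing agent is content with any option whose mean reward reaches a threshold. Reverdy, Srivastava, and Leonard stated that their satisficing version of the Upper Credible Limit (UCL) algorithm selects an arm lying $\Delta$ below the threshold at most $(8/\Delta^2+3)\log T+4$ times in expectation. Their proof contained an error, and the published correction changes the algorithm and weakens the bound. We give a short, self-contained proof for the original algorithm, with the smaller bound $(8/\Delta^2)\log T+2$. The proof consists of one counting argument and one differentiation, and uses no concentration inequality. It also covers the corrected theorem and the standard UCL algorithm.
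\end{abstract}

\section{Introduction}
Many decision makers need an option that is good enough and have little use for the very best one. Simon called this behavior satisficing~\cite{Simon}. In a multi-armed bandit problem it can be modeled by fixing a threshold and charging regret only for arms whose mean reward falls short of it.

In~\cite{RSL17}, Reverdy, Srivastava, and Leonard studied this model for Gaussian rewards. They adapted their UCL algorithm~\cite{RSL14}, a Gaussian form of Bayes-UCB~\cite{KCG12}, which assesses each arm at time $t$ by a posterior quantile of level $1-\alpha_t$. Their main performance guarantee, \cite[Theorem~8]{RSL17}, concerns unit variances, an uninformative prior, and $\alpha_t=1/t$. It asserts that, if some arm exceeds the threshold, then the number $n_i^T$ of selections up to time $T$ of an arm with shortfall $\Delta_i^{\M}>0$ obeys
\begin{equation}\label{eq:original}
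\E{n_i^T}\le\left(\frac{8}{(\Delta_i^{\M})^2}+3\right)\log T+4.
\end{equation}
The corresponding regret bound follows by multiplying by $\Delta_i^{\M}$ and summing over arms.

The argument in~\cite{RSL17} treats an empirical mean as Gaussian conditionally on the number of samples. This step is invalid, since that number depends on the rewards. In~\cite{RSL21}, the authors published a correction. It takes $\alpha_t=1/(Kt^a)$ with $K=\sqrt{2\pi e}$ and $a>4/3$, and replaces \eqref{eq:original} by
\begin{equation}\label{eq:corrected}
\E{n_i^T}\le\frac{8a}{(\Delta_i^{\M})^2}\log T+o(\log T).
\end{equation}
The corrected proof imports a deviation inequality, of the kind proved by peeling in~\cite{GM08}. The analysis of Bayes-UCB for exponential families in~\cite{Kaufmann} also uses a smaller $\alpha_t$, namely $1/(t\log^c t)$ with $c\ge7$. We know of no earlier valid proof of \eqref{eq:original}. Later work on satisficing has shown that other algorithms can achieve bounded regret~\cite{MHO23,FMZ25}.

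In this paper we prove one bound that implies both \eqref{eq:original} and \eqref{eq:corrected}. We begin with a standard device: compare the heuristic values of a poor arm and of the best arm with a fixed intermediate level, and sum over the possible sample sizes. The closest arguments are those of Cowan, Honda, and Katehakis~\cite{CHK15}, who follow Katehakis and Robbins~\cite{KR95}, and of Lattimore and Szepesv\'ari~\cite[Chapter~8]{LS20}; see also~\cite{Honda}. We bound the resulting sums by truncated Gaussian second moments. As we recall, such moments also appear in Ren and Zhang's analysis of indices tuned to a fixed horizon~\cite{RZ24}. We claim neither device as new. Our contribution is an identity for the Gaussian quantile that bounds the two sums jointly and gives the constant $8$ at every horizon.

The paper has four further sections. Section~\ref{sec:problem} defines the problem and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:perf} gives the theorem, its proof, and its consequences. Section~\ref{sec:concl} concludes.

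\section{The Gaussian multi-armed bandit problem with a satisficing objective}\label{sec:problem}
At each time $t=1,2,\ldots$ an agent selects an arm $i_t\in\{1,\ldots,N\}$. Arm $j$ has a sequence of $\mathcal{N}(m_j,1)$ rewards $r_{j,1},r_{j,2},\ldots$, and its $n$th selection reveals $r_{j,n}$. All rewards are independent and the means are unknown. Let $i^*$ be an arm with the largest mean, and let $n_j^T$ count the selections of arm $j$ at times $1,\ldots,T$.

The agent is given a threshold $\M\le m_{i^*}$. Arm $i$ is \emph{non-satisfying} if its shortfall $\Delta_i^{\M}=\max\{\M-m_i,0\}$ is positive. The cumulative expected \emph{satisfaction-in-mean-reward regret} is
\begin{equation}\label{eq:regret}
J_{SM}=\sum_{i=1}^N\Delta_i^{\M}\,\E{n_i^T}.
\end{equation}

Throughout, $z$ is a standard normal random variable with density $\phi$ and distribution function $\Phi$, and $y_+=\max\{y,0\}$. For each \emph{fixed} $n\ge1$, the variable
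\[
z_{j,n}=\frac{1}{\sqrt n}\sum_{k=1}^n(r_{j,k}-m_j)
\]
has the same law as $z$, whatever the agent does.

\section{The satisfaction-in-mean-reward\\ UCL algorithm}\label{sec:alg}
\subsection{Decision heuristic}
Let $(\alpha_t)$ be a non-increasing sequence with $0<\alpha_t\le1/t$, and put $w_t=\Phi^{-1}(1-\alpha_t)$. The choices in~\cite{RSL17} and~\cite{RSL21} are both of this form.

Suppose arm $j$ has been selected $n\ge1$ times before time $t$. Under the uncorrelated uninformative prior, the posterior of $m_j$ is Gaussian, centered at the empirical mean, with variance $1/n$. Its quantile of level $1-\alpha_t$ is the heuristic value
\begin{equation}\label{eq:Q}
Q_j^t=\frac1n\sum_{k=1}^n r_{j,k}+\frac{w_t}{\sqrt n}
=m_j+\frac{z_{j,n}+w_t}{\sqrt n}.
\end{equation}
For $t\ge3$ we have $w_t>0$, and an arm that has not yet been selected has $Q_j^t=+\infty$. For $t\le2$ that value may be indeterminate, so we allow the first two decisions to be arbitrary.

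\subsection{Selection rule}
An arm is \emph{eligible} at time $t$ if $Q_j^t\ge\M$. The algorithm selects an eligible arm, by any rule, if one exists. Otherwise it selects an arm with the largest heuristic value. In either case, for $t\ge3$,
\begin{equation}\label{eq:rule}
Q_{i_t}^t\ge\min\{\M,Q_{i^*}^t\}.
\end{equation}
This is the only property of the rule that we use. We never apply it to the first two selections of an arm, so an implementation that starts by trying every arm once is covered too.

\section{Performance}\label{sec:perf}
\subsection{Regret bound}
The following theorem holds for every horizon $T\ge1$ and every rule for choosing among eligible arms.

\begin{theorem}[Regret bound]\label{thm:main}
Let $\M\le m_{i^*}$, and let $(\alpha_t)$ be non-increasing with $0<\alpha_t\le1/t$. The algorithm of Section~\ref{sec:alg} has these properties:
\begin{enumerate}
\item every non-satisfying arm $i$ obeys
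\[
\E{n_i^T}\le\frac{8}{(\Delta_i^{\M})^2}\log\frac1{\alpha_T}+2;
\]
\item the regret obeys
\[
J_{SM}\le\sum_{i:\,\Delta_i^{\M}>0}\Delta_i^{\M}
\left(\frac{8}{(\Delta_i^{\M})^2}\log\frac1{\alpha_T}+2\right).
\]
\end{enumerate}
\end{theorem}

Taking $\alpha_t=1/t$ gives both statements of \cite[Theorem~8]{RSL17}, with $3\log T+2$ to spare in \eqref{eq:original}. Taking $\alpha_t=1/(Kt^a)$ gives \eqref{eq:corrected}, with a constant in place of $o(\log T)$.

The proof needs one fact about the decreasing function
\[
g(x)=\E{(z-x)_+^2}=(1+x^2)(1-\Phi(x))-x\phi(x).
\]
The closed form follows by expanding the square and using $\int_x^\infty y\phi(y)\,\dd y=\phi(x)$ and $\int_x^\infty y^2\phi(y)\,\dd y=x\phi(x)+1-\Phi(x)$.

\begin{lemma}[Gaussian quantile bound]\label{lem:quantile}
Let $q(u)=\Phi^{-1}(1-1/u)$. For every real $U\ge2$,
\[
q(U)^2+\int_2^U g(q(u))\,\dd u\le2\log(U/2).
\]
\end{lemma}
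\begin{proof}
For $u\ge2$ write $q=q(u)\ge0$ and set $F(u)=u\,q\,\phi(q)$. Then $F(2)=0$, and $F(u)\ge q^2$ because $u\phi(q)=\E{z\mid z>q}\ge q$. Since $q'=1/(u^2\phi(q))$ and $(x\phi(x))'=(1-x^2)\phi(x)$,
\begin{equation}\label{eq:identity}
F'(u)=q\phi(q)+\frac{1-q^2}{u}=\frac2u-g(q).
\end{equation}
Integrating from $2$ to $U$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement 2) follows from 1) and \eqref{eq:regret}, and 1) is trivial for $T\le2$. Let $T\ge3$ and $\epsilon=\Delta_i^{\M}/2$, and consider the midpoint $c=m_i+\epsilon=\M-\epsilon$.

Set aside the first two selections of arm $i$. Every other selection occurs at a time $t\ge3$, and by \eqref{eq:rule} it falls under one of two cases.
\begin{itemize}
\item $Q_i^t\ge c$. Let $n$ be the number of earlier selections of $i$. By \eqref{eq:Q} and $w_t\le w_T$, we have $z_{i,n}+w_T\ge\epsilon\sqrt n$. Different selections have different values of $n$.
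\item $Q_{i^*}^t<c$. Then $i^*$ has been selected some number $n\ge1$ of times. By \eqref{eq:Q} and $c\le m_{i^*}-\epsilon$, we have $-z_{i^*,n}-w_t\ge\epsilon\sqrt n$. Different selections have different values of $t$.
\end{itemize}
Hence, on every sample path,
\begin{align*}
n_i^T\le2&+\sum_{n\ge1}\ind{z_{i,n}+w_T\ge\epsilon\sqrt n}\\
&+\sum_{t=3}^T\sum_{n\ge1}\ind{-z_{i^*,n}-w_t\ge\epsilon\sqrt n}.
\end{align*}
Each summand involves a fixed $n$. By linearity, the expectation of the right side is therefore unchanged if every $z_{i,n}$ and $-z_{i^*,n}$ is replaced by the same variable $z$. For any real $y$, at most $y_+^2/\epsilon^2$ integers $n\ge1$ satisfy $y\ge\epsilon\sqrt n$. Since $\E{(z+w_T)_+^2}\le1+w_T^2$, we obtain
\begin{equation}\label{eq:moments}
\E{n_i^T}\le2+\frac{1+w_T^2}{\epsilon^2}
+\frac1{\epsilon^2}\sum_{t=3}^T g(w_t).
\end{equation}

Put $U=1/\alpha_T\ge T$, so that $w_T=q(U)$. For $u\in[t-1,t]$ we have $w_t\ge q(u)$, so the sum in \eqref{eq:moments} is at most $\int_2^U g(q(u))\,\dd u$. Lemma~\ref{lem:quantile} and $2\log2>1$ now give
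\[
\E{n_i^T}\le2+\frac{1+2\log(U/2)}{\epsilon^2}
\le2+\frac{8\log U}{(\Delta_i^{\M})^2}.\qedhere
\]
\end{proof}

The two variable terms in \eqref{eq:moments} express the explore-exploit tradeoff. The first is the cost of optimism about arm $i$, and the second is the cost of underrating the best arm. For $\alpha_t=1/t$, the customary estimate $w_T^2\le2\log T$ would spend the whole constant $8$ on the first term. Lemma~\ref{lem:quantile} shows that the slack in that estimate pays for all of the second. For this reason a plain sum over sample sizes is enough, and no maximal inequality or change to the algorithm is needed.

\subsection{Consequences for the standard UCL algorithm}
The standard UCL algorithm always selects an arm with the largest heuristic value. The first part of the next result implies \cite[Theorem~7]{RSL17}, which was affected by the same error.

\begin{corollary}[Standard UCL]\label{cor:ucl}
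Let all rewards have known variance $\sigma_s^2$, and let $\Delta_i=m_{i^*}-m_i>0$. With the uncorrelated uninformative prior and $\alpha_t=1/t$, the standard UCL algorithm satisfies
\[
\E{n_i^T}\le\frac{8\sigma_s^2}{\Delta_i^2}\log T+2,
\qquad
\limsup_{T\to\infty}\frac{\E{n_i^T}}{\log T}\le\frac{2\sigma_s^2}{\Delta_i^2}.
\]
\end{corollary}
\begin{proof}
Rescale so that $\sigma_s=1$. The algorithm satisfies \eqref{eq:rule} with $\M=m_{i^*}$, which gives the first bound. For the second, fix $\theta\in(0,1)$ and derive \eqref{eq:moments} with $c=m_{i^*}-\theta\Delta_i$. The two cases then have $(1-\theta)\Delta_i$ and $\theta\Delta_i$ in place of $\epsilon$. By Lemma~\ref{lem:quantile},
\[
\E{n_i^T}\le2+\frac{1+q(T)^2}{(1-\theta)^2\Delta_i^2}
+\frac{2\log(T/2)-q(T)^2}{\theta^2\Delta_i^2}.
\]
Since $-\log(1-\Phi(x))\sim x^2/2$ as $x\to\infty$, we have $q(T)^2\sim2\log T$. Divide by $\log T$, let $T\to\infty$, and then let $\theta\to0$.
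\end{proof}

The constant $2\sigma_s^2/\Delta_i^2$ is that of the Lai--Robbins lower bound~\cite{LR85}.

\subsection{Relaxation of the unit variance assumption}
Theorem~\ref{thm:main} uses the same normalization as \cite[Theorem~8]{RSL17}. Known variances that differ between arms require only a change of scale.

\begin{remark}[Unequal variances]
If arm $j$ has known variance $\sigma_{s,j}^2$, then \eqref{eq:Q} becomes $Q_j^t=m_j+\sigma_{s,j}(z_{j,n}+w_t)/\sqrt n$. The two variable terms in \eqref{eq:moments} are multiplied by $\sigma_{s,i}^2$ and $\sigma_{s,i^*}^2$, respectively. Theorem~\ref{thm:main} thus holds with $8\max\{\sigma_{s,i}^2,\sigma_{s,i^*}^2\}$ in place of $8$.
\end{remark}

\section{Conclusion}\label{sec:concl}
The regret bound stated in \cite[Theorem~8]{RSL17} is true for the algorithm as originally defined, and its term $3\log T$ can be dropped. Counting selections by sample size reduces the bound to Gaussian second moments, and the identity \eqref{eq:identity} sums those moments. The same argument covers the modified algorithm of~\cite{RSL21} and the standard UCL algorithm.

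We have not treated the sufficing algorithms of~\cite{RSL17}, which keep the quantile level fixed and are assessed by a different, belief-based notion of regret. Informative and correlated priors also lie outside our argument. With a correlated prior the heuristic value of an arm depends on the samples of other arms, so a different count would be needed.

\begin{thebibliography}{99}
\bibitem{Simon}
H.~A. Simon, ``Rational choice and the structure of the environment,'' \emph{Psychological Review}, 63(2):129--138, 1956.

\bibitem{RSL17}
P.~Reverdy, V.~Srivastava, and N.~E. Leonard, ``Satisficing in multi-armed bandit problems,'' \emph{IEEE Trans. Autom. Control}, 62(8):3788--3803, 2017. arXiv:1512.07638.

\bibitem{RSL14}
P.~Reverdy, V.~Srivastava, and N.~E. Leonard, ``Modeling human decision making in generalized Gaussian multiarmed bandits,'' \emph{Proc. IEEE}, 102(4):544--571, 2014. arXiv:1307.6134.

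\bibitem{KCG12}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On Bayesian upper confidence bounds for bandit problems,'' in \emph{Proc. AISTATS}, 2012.

\bibitem{RSL21}
P.~Reverdy, V.~Srivastava, and N.~E. Leonard, ``Correction to `Satisficing in multi-armed bandit problems','' \emph{IEEE Trans. Autom. Control}, 66(1):476--478, 2021.

\bibitem{GM08}
A.~Garivier and E.~Moulines, ``On upper-confidence bound policies for non-stationary bandit problems,'' arXiv:0805.3415, 2008.

\bibitem{Kaufmann}
E.~Kaufmann, ``On Bayesian index policies for sequential resource allocation,'' arXiv:1601.01190, 2016.

\bibitem{MHO23}
T.~Michel, H.~Hajiabolhassan, and R.~Ortner, ``Regret bounds for satisficing in multi-armed bandit problems,'' \emph{Trans. Machine Learning Research}, 2023.

\bibitem{FMZ25}
Q.~Feng, T.~Ma, and R.~Zhu, ``Satisficing regret minimization in bandits,'' in \emph{Proc. ICLR}, 2025.

\bibitem{CHK15}
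W.~Cowan, J.~Honda, and M.~N. Katehakis, ``Normal bandits of unknown means and variances,'' arXiv:1504.05823, 2015.

\bibitem{KR95}
M.~N. Katehakis and H.~Robbins, ``Sequential choice from several populations,'' \emph{Proc. Natl. Acad. Sci. USA}, 92:8584--8585, 1995.

\bibitem{LS20}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{Honda}
J.~Honda, ``A note on KL-UCB+ policy for the stochastic bandit,'' arXiv:1903.07839, 2019.

\bibitem{RZ24}
H.~Ren and C.-H. Zhang, ``On Lai's upper confidence bound in multi-armed bandits,'' arXiv:2410.02279, 2024.

\bibitem{LR85}
T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, 6(1):4--22, 1985.
\end{thebibliography}

\end{document}
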